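# Fixed Contracts in Multi-Echelon Supply Chains with Unknown Demand Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Selfish firms in a serial supply chain can be coordinated by charging each supplier for every unit she delivers late. The right charge depends on the demand distribution, and Zhang, Chen, Luo and Wang learn it through a contract maker who observes demand and keeps revising the terms. We ask how much is lost if the charge is fixed before any demand is seen. For two echelons, the best achievable ratio between equilibrium cost and optimal cost is the golden ratio, and it is at most $\sqrt2$ when the lead times are equal. For arbitrarily many echelons, it is exactly $4$ when a backorder costs at least as much as holding a unit. It is exactly $e$ for randomized contracts when a backorder costs at least twice as much. In the latter regime, $e$ is also the exact worst-case ratio of the restriction-decomposition heuristic of Gallego and Zipkin. For cheap backorders we determine the order of growth of the ratio. The main tool is a dual certificate that bounds the optimal cost from below by a sum of separate newsvendor costs.

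## 1 Introduction

A supplier who runs out of stock passes the damage downstream. Unless she pays for this damage, she has no reason to hold inventory. A standard remedy is a linear backorder contract, under which she pays her customer a rate $\omega$ per late unit and per round [2, 4]. Both parties can verify the payment from their own delivery records.

Choosing $\omega$ is the difficult part. In the two-echelon model of Cachon and Zipkin [2], the coordinating rate is $h_2\Phi(s_2^*)/(1-\Phi(s_2^*))$, where $h_2$ is the supplier's holding cost, $\Phi$ is the distribution function of her lead-time demand, and $s_2^*$ is her system-optimal stock level. Zhang, Chen, Luo and Wang [18] treat the case of unknown $\Phi$. Their protocol adds a third party, the *contract maker*, who sees customer demand and resets $\omega$ a logarithmic number of times. It has $\tilde O(\sqrt T)$ regret over $T$ rounds.

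In this work, we ask what the contract maker is worth. Suppose the rates are written once, from the cost parameters alone, and the firms are then left to learn and act selfishly. How far from optimal can the chain end up? Does the loss accumulate as the chain gets longer?

### 1.1 Techniques and Results

**Techniques.** There are two obstacles. First, the optimal cost is defined by a nested recursion, in which stock at one location also protects against demand in other locations' lead times. We bound it from below by adding up the dual solutions of separate newsvendor problems. The plain sum is infeasible, because several of these problems may charge for the same backorder. We therefore stop the sum after a fixed number of shortages. When holding costs are grouped on a nearly geometric grid, stopping is rare, and a slight bend in the grid pays for it completely.

Second, a lower bound must cover all rate vectors, including those tailored to the lead times. We construct demand distributions on which every contract behaves like a strategy for *online bidding*, the problem of guessing an unknown threshold while paying for all guesses.

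**Our results.** Table 1 lists the bounds. Here $N$ is the number of echelons, $L_j$ are the lead times, $p$ is the customer backorder cost, $h_1$ is the largest holding cost, and
$$\varphi=\tfrac{1+\sqrt5}{2},\qquad \nu=\min\{N,\lceil\log_2(2+h_1/p)\rceil\}.$$
All our contracts are explicit, depend only on the cost parameters, and work for every demand distribution with finite mean. For bounded demand that stays away from zero, the factors $4$ and $e$ are also attained online, up to $O(\sqrt T)$, by agents who observe only their own stockouts.

| Setting | Upper bound | Lower bound |
|---|---|---|
| $N=2$, $L_1=L_2$ (as in [18]) | $\sqrt2$ | $1.28$ |
| $N=2$ | $\varphi$ | $\varphi$ |
| Any $N$, $p\ge h_1$ | $4$ | $4$ |
| Any $N$, $p\ge 2h_1$, randomized contract | $e$ | $e$ |
| Any $N$, $p\ge 2h_1$, heuristic of [10] | $e$ | $e$ |
| Any $N$ and $p$, contract ignores lead times | $14\sqrt\nu$ | $\sqrt\nu/8$ |

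*Table 1: Worst-case ratio to the optimal centralized cost.*

### 1.2 Related Works

Base-stock policies are optimal in serial systems [5, 8, 9]. The transfer schemes of [2, 4, 12] implement the optimum when the demand distribution is known, and [18] learns a linear transfer. Other schemes use more than a late-delivery charge, such as the downstream consequences of a shortage [15] or shared sales data [17]. Our lower bounds do not apply to those. Perakis and Roels [14] bound the price of anarchy of price-only contracts, and [3, 19] study learning under such contracts.

The closest technical predecessor is the restriction-decomposition (RD) heuristic of Gallego and Zipkin [10]. It keeps stock at a subset of locations and bounds the optimal cost from *above* by a sum of newsvendor costs. Our Lemma 3.2 is an equilibrium version of that bound. Shang and Song [16] give newsvendor bounds of a different kind, based on cumulative lead-time demand. Constant-factor guarantees are known for balancing policies [13], power-of-two ordering [7], and two-stage batch ordering [11], all computed from a known demand model. We know of no earlier constant guarantee for the RD heuristic or for a demand-independent linear backorder contract.

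The constants $4$ and $e$ for online bidding, and the randomly shifted geometric grid, are known; see Chrobak, Kenyon, Noga and Young [6]. Our contribution is to connect that problem to inventory control in both directions.

## 2 Preliminary

**Notations.** Write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. For an integrable $Y$ and $b,\omega>0$, the newsvendor cost is
$$V(Y;b,\omega)=\min_{y\in\mathbb R}\mathbb E\big[b(y-Y)^++\omega(Y-y)^+\big].$$
Its elementary properties are collected in Lemma E.1.

**The chain.** There are $N\ge2$ agents. Agent 1 serves customers, Agent $j+1$ supplies Agent $j$, and Agent $N$ has an unlimited source. Demands are i.i.d., nonnegative and integrable, and shortages are backlogged. Agent $j$ has an integer lead time $L_j\ge1$, and $L=\sum_jL_j$. The holding costs satisfy $h_1\ge\dots\ge h_N>0$, and a customer backorder costs $p>0$.

Let $X_1,\dots,X_N$ be independent, with $X_j$ a sum of $L_j$ demands. Under local base-stock levels $s\in\mathbb R_+^N$, the steady-state backlogs $B_j$ and inventories $I_j$ are given by $B_{N+1}=0$ and
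$$U_j=X_j+B_{j+1},\qquad B_j=(U_j-s_j)^+,\qquad I_j=(s_j-U_j)^+.$$
The cost of the chain and its optimum are
$$H(s)=p\,\mathbb EB_1+\sum_jh_j\,\mathbb EI_j,\qquad H^*=\min_sH(s).$$
For $N=2$ and $L_1=L_2=1$, this is the loss $H(s_1,s_2)$ of [18]. As there, we omit the policy-independent cost of goods in transit. Including it preserves all our upper bounds.

**Contracts.** A contract is a vector $\omega_2,\dots,\omega_N\ge0$, under which Agent $j$ pays $\omega_jB_j$ to Agent $j-1$. With $\omega_1=p$ and $\omega_{N+1}=0$, the cost of Agent $j$ is
$$h_j\mathbb EI_j+\omega_j\mathbb EB_j-\omega_{j+1}\mathbb EB_{j+1}.$$
Neither $U_j$ nor the last term depends on $s_j$. Hence $s$ is a Nash equilibrium exactly when every $s_j$ solves the newsvendor problem for $U_j$. In any equilibrium,
$$\mathbb P(U_j>s_j)\le q_j:=\frac{h_j}{h_j+\omega_j}.\tag{1}$$
The *least equilibrium* takes, for $j=N,\dots,1$, the least $s_j\ge0$ satisfying (1). It is integral when demand is. Thus a contract amounts to a list of service-level targets.

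A contract is *$\rho$-efficient* if $H(s)\le\rho H^*$ for every demand distribution and every equilibrium $s$. For a randomized contract, we use the expected cost of the worst equilibrium, with the demand distribution fixed before the draw.

## 3 Main Results

### 3.1 Two Echelons

A rate $\omega_2=up$ can fail in two ways. The supplier may hold too little, which costs at most a factor $1/u$, since a late unit does damage at most $p$. She may also duplicate protection that the retailer already provides. We show that this adds at most a fraction $u$ to the cost when $h_2\le uh_1$. When $h_2>uh_1$, it is cheap enough to leave all stock with the retailer. The proof is in Appendix A.

**Theorem 3.1.** *Let $N=2$ and $u\in(0,1]$. Set $\omega_2=up$ if $h_2\le uh_1$, and $\omega_2=0$ otherwise.*

*(a) The contract is $\max\{1+u,1/u\}$-efficient. For $u=1/\varphi$, it is $\varphi$-efficient.*

*(b) If $L_2\le L_1$, it is $\max\{1+u,2/(1+u)\}$-efficient. For $u=\sqrt2-1$, it is $\sqrt2$-efficient.*

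### 3.2 Any Number of Echelons

In a long chain, we prevent duplication by making only a few agents liable. A *grid* is a sequence $h_1=b_1>b_2>\cdots$ tending to zero. It splits the agents into intervals, called *blocks*:
$$\mathcal J_k=\{j:b_{k+1}<h_j\le b_k\},\qquad Y_k=\sum_{j\in\mathcal J_k}X_j.$$
The smallest index in a nonempty block is its *head*. The *block contract* charges rate $p$ to every head and rate zero to everyone else. Its cost is controlled by the following lemma, stated for a general rate.

**Lemma 3.2.** *Suppose all heads, including Agent 1, face rate $\omega>0$, and all other agents face rate zero. Then every equilibrium satisfies*
$$\omega\,\mathbb EB_1+\sum_jh_j\mathbb EI_j\le\sum_kV(Y_k;b_k,\omega).$$

The key step is a converse that holds for every policy. Let $r_k=b_k/(b_k+\omega)$ if $\mathcal J_k$ is nonempty, and $r_k=0$ otherwise. Fix an integer $m\ge1$. Let $\pi_k$ be the probability of fewer than $m$ successes in independent trials with success probabilities $r_{k+1},r_{k+2},\dots$. These numbers do not depend on the demand distribution.

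**Lemma 3.3.** *If $0\le\theta_k\le p/(m\omega)$ for all $k$, then every $s\in\mathbb R_+^N$ satisfies*
$$\sum_k\theta_k\pi_kV(Y_k;b_k,\omega)\le p\,\mathbb EB_1+\sum_k\sum_{j\in\mathcal J_k}\Big(\sum_{i\ge k}\theta_ib_i\Big)\mathbb EI_j.$$

To obtain ratio $\rho$, we take $\omega=p$ and $\theta_k=1/(\rho\pi_k)$, and need the coefficient of $\mathbb EI_j$ to be at most $h_j$. If every $\pi_k$ were $1$, a halving grid would give $\rho=4$ with no slack. The quadratic terms in the grids below create the slack needed for $\pi_k<1$.

**Theorem 3.4.** *Let $N$ and the lead times be arbitrary.*

*(a) If $p\ge h_1$, the block contract with $b_k=4h_1(2^{-k}-4^{-k})$ is $4$-efficient.*

*(b) If $p\ge2h_1$, draw $\tau$ uniformly from $[0,1)$ and let $z_k=e^{\tau+1-k}$. The block contract with $b_k=h_1\min\{1,(5z_k-z_k^2)/4\}$ is $e$-efficient.*

This has a consequence for centralized planning. The RD heuristic [10] partitions $[N]$ into intervals $\mathcal J$ so as to minimize
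$$\sum_{\mathcal J}V\Big(\sum_{j\in\mathcal J}X_j;\ h_{\min\mathcal J},\ p\Big).$$
It gives the first agent of each interval the corresponding newsvendor level, and all others level zero.

**Corollary 3.5.** *If $p\ge2h_1$, the RD policy costs at most $eH^*$.*

We next consider agents who do not know the distribution either. Let $y_j^t$ be the inventory position of Agent $j$ after ordering in round $t$. Her order is $o_j^t=o_{j-1}^t+y_j^t-y_j^{t-1}$, where $o_0^t=d_t$ is the demand, and orders must be nonnegative. All quantities vanish for $t\le0$. Conservation of material gives
$$I_j^t-B_j^t=y_j^{t-L_j}-U_j^t,\qquad U_j^t=B_{j+1}^{t-L_j}+\sum_{t'=t-L_j+1}^to_{j-1}^{t'}.\tag{2}$$

Assume $d_t\in[d,D]$ with $d>0$, as in [18]. Non-heads keep position zero. Each head runs online gradient descent [20]:
$$y_j^t=\Pi_{[0,LD]}\Big(y_j^{t-1}-\frac{g_j^t}{p\sqrt T}\Big),\qquad g_j^t=\begin{cases}-p,&B_j^t>0,\\ h_j,&B_j^t=0.\end{cases}$$
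An agent's regret compares her holding and backorder costs with those of the best fixed position in $[0,LD]$ against the realized sequence $U_j^t$.

**Theorem 3.6.** *Let $T\ge(N/d)^2$, and use either contract of Theorem 3.4, with ratio $\rho\in\{4,e\}$. All orders are nonnegative, every agent has regret $O(\sqrt T)$, and the expected total cost of the chain is at most $\rho TH^*+O(\sqrt T)$. The hidden constants depend only on $N,L,D$ and the costs.*

The proofs for this subsection are in Appendix B.

### 3.3 Lower Bounds

When demand is rare and upstream lead times are long, one unit at the right location protects the whole chain. That location moves downstream as demand becomes more frequent. Under a fixed contract, the upstream agents keep their units when this happens, so the chain pays for every earlier guess. Appendix C makes this precise.

**Theorem 3.7.** *For each $\varepsilon>0$, each of the following holds on some instance with $p\ge2h_1$, even for contracts that depend on the lead times.*

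*(a) $N=2$ and no deterministic contract is $(\varphi-\varepsilon)$-efficient.*

*(b) No deterministic contract is $(4-\varepsilon)$-efficient.*

*(c) No randomized contract is $(e-\varepsilon)$-efficient.*

*(d) For some demand distribution, the RD policy costs more than $(e-\varepsilon)H^*$.*

*(e) $N=2$, $L_1=L_2=1$, and no deterministic contract is $\big(\frac{1+\sqrt{17}}4-\varepsilon\big)$-efficient.*

### 3.4 Cheap Backorders

Finally, Theorem 3.4(a) needs some condition on $p$. When $p\ll h_1$, a rare drop in demand strands expensive stock. Avoiding this requires small rates in total, while avoiding needless backlog requires substantial rates along the whole chain. The two requirements balance at a square root, as proved in Appendix D.

**Theorem 3.8.** *(a) Take $b_k=2^{1-k}h_1$. Charge rate $p/\sqrt\nu$ to every head other than Agent 1, and zero to all non-heads. This contract is $14\sqrt\nu$-efficient for all costs and lead times.*

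*(b) Let $p=1$ and $h_j=2^{2N-j}$, so that $\nu=N$. If a deterministic contract is $\rho$-efficient for all lead times, then $\rho\ge\sqrt\nu/8$.*

## 4 Conclusion and Future Directions

When backorders cost at least as much as holding, learning the contract improves the cost of a serial chain by at most a factor of four, however long the chain is. This factor is sharp. Two questions remain open. For two echelons with equal lead times, we only locate the constant between $1.28$ and $\sqrt2$. For cheap backorders, we do not know whether knowledge of the lead times, or randomization, restores a constant ratio. Our hard instances have discrete demand, and most have widely spread lead times, so regularity assumptions may allow better constants.

## References

[1] J. Birge and F. Louveaux. *Introduction to Stochastic Programming.* Springer, 2nd ed., 2011.

[2] G. Cachon and P. Zipkin. Competitive and cooperative inventory policies in a two-stage supply chain. *Management Science*, 1999.

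[3] N. Cesa-Bianchi, T. Cesari, T. Osogami, M. Scarsini and S. Wasserkrug. Online learning in supply-chain games. arXiv:2207.04054.

[4] F. Chen. Decentralized supply chains subject to information delays. *Management Science*, 1999.

[5] F. Chen and Y.-S. Zheng. Lower bounds for multi-echelon stochastic inventory systems. *Management Science*, 1994.

[6] M. Chrobak, C. Kenyon, J. Noga and N. Young. Oblivious medians via online bidding. arXiv:cs/0504103.

[7] L. Y. Chu and Z.-J. M. Shen. A power-of-two ordering policy for one-warehouse multiretailer systems with stochastic demand. *Operations Research*, 2010.

[8] A. Clark and H. Scarf. Optimal policies for a multi-echelon inventory problem. *Management Science*, 1960.

[9] A. Federgruen and P. Zipkin. Computational issues in an infinite-horizon, multiechelon inventory model. *Operations Research*, 1984.

[10] G. Gallego and P. Zipkin. Stock positioning and performance estimation in serial production-transportation systems. *M&SOM*, 1999.

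[11] M. Hu. A tight $\sqrt2$ guarantee for echelon stock $(R,nQ)$ policies in two-stage stochastic serial systems. arXiv:2609.06318.

[12] H. Lee and S. Whang. Decentralized multi-echelon supply chains: incentives and information. *Management Science*, 1999.

[13] R. Levi, R. Roundy, V. A. Truong and X. Wang. Provably near-optimal balancing policies for multi-echelon stochastic inventory control models. *Mathematics of Operations Research*, 2017.

[14] G. Perakis and G. Roels. The price of anarchy in supply chains: quantifying the efficiency of price-only contracts. *Management Science*, 2007.

[15] E. Porteus. Responsibility tokens in supply chain management. *M&SOM*, 2000.

[16] K. Shang and J.-S. Song. Newsvendor bounds and heuristic for optimal policies in serial supply chains. *Management Science*, 2003.

[17] N. Watson and Y.-S. Zheng. Decentralized serial supply chains subject to order delays and information distortion: exploiting real-time sales data. *M&SOM*, 2005.

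[18] M. Zhang, S. Chen, H. Luo and Y. Wang. No-regret learning in two-echelon supply chain with unknown demand distribution. arXiv:2210.12663.

[19] X. Zhao, R. Zhu and W. Haskell. Learning to price supply chain contracts against a learning retailer. arXiv:2211.04586.

[20] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Omitted proofs in Section 3.1

**Proof of Theorem 3.1.** Write $G(Y)=V(Y;h_1,p)$, and for $y\ge0$ let
$$B(y)=(X_2-y)^+,\qquad A(y)=h_2\mathbb E(y-X_2)^+,\qquad C(y)=G(X_1+B(y)).$$
Then $H^*=\min_y[A(y)+C(y)]$, and an equilibrium with supplier level $s$ costs $A(s)+C(s)$.

We first show that $C$ is nonincreasing. Let $y<y'$, and let $\zeta$ be the certificate of Lemma E.1(iii) for $X_1+B(y')$. Then
$$C(y)\ge\mathbb E[\zeta(X_1+B(y))]=C(y')+\mathbb E[\zeta(B(y)-B(y'))].$$
Both $\mathbb E[\zeta\mid X_2]$ and $B(y)-B(y')$ are nondecreasing in $X_2$, and the former has mean zero. The last term is thus nonnegative by Chebyshev's association inequality.

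Now fix a minimizer $y$ of $A+C$.

*Case 1: $\omega_2=up$ and $s\ge y$.* For $\delta\ge0$, the supplier's cost at level $y+\delta$ equals
$$A(y)+\mathbb E\big[h_2(\delta-B(y))^++up\,(B(y)-\delta)^+\big].$$
This is minimized at $\delta=s-y$. Since $h_2\le uh_1$, Lemma E.1(i) gives
$$A(s)-A(y)\le V(B(y);h_2,up)\le uG(B(y))\le uC(y).$$
Together with $C(s)\le C(y)$, this bounds the equilibrium cost by $(1+u)H^*$.

*Case 2: $\omega_2=up$ and $s<y$, or $\omega_2=0$.* If $\omega_2=0$, then $I_2=0$ almost surely, so by translation invariance we may take $s=0$. In both situations, $a=A(y)-A(s)\ge0$ and
$$C(s)\le C(y)+a/u.\tag{3}$$
For $\omega_2=up$, the supplier's optimality gives $up\,\mathbb E[B(s)-B(y)]\le a$, and (3) follows from Lemma E.1(ii). For $\omega_2=0$, apply the same lemma to $X_2=y+B(y)-(y-X_2)^+$. This gives $C(0)\le C(y)+(h_1/h_2)a$, and $h_1/h_2<1/u$.

Since $H^*=A(s)+a+C(y)$, inequality (3) bounds the equilibrium cost by $H^*/u$. This proves (a).

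If $L_2\le L_1$, Lemma E.1(i) also gives
$$C(s)\le C(0)\le G(X_1)+G(X_2)\le2G(X_1)\le2C(y).$$
Average (3) and this bound with weights $\frac{2u}{1+u}$ and $\frac{1-u}{1+u}$. The result is $C(s)\le\frac2{1+u}(C(y)+a)$. So Case 2 costs at most $\frac2{1+u}H^*$, which proves (b). ∎

## B Omitted proofs in Section 3.2

### B.1 Proof of Lemma 3.2

An agent with rate zero avoids all holding cost by choosing level zero. In equilibrium she therefore has $I_j=0$ and $B_j=U_j-s_j$ almost surely. Let $a$ be the head of $\mathcal J_k$, and let $a'$ be the next head, or $N+1$ if there is none. Then $U_a$ differs from $Y_k+B_{a'}$ by a constant. By Lemma E.1,
$$h_a\mathbb EI_a+\omega\mathbb EB_a=V(Y_k+B_{a'};h_a,\omega)\le V(Y_k;b_k,\omega)+\omega\mathbb EB_{a'}.$$
Summing over the heads cancels all backlog terms except $\omega\mathbb EB_1$. ∎

### B.2 Proof of Lemma 3.3

Let $X=\sum_jX_j$ and $\mathcal F_j=\sigma(X_j,\dots,X_N)$. We use the following instance of weak duality for multistage stochastic linear programs [1].

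**Lemma B.1.** *Let $Z$ be bounded, with $\mathbb EZ=0$, $Z\le p$, and $\mathbb E[Z\mid\mathcal F_j]\ge-\kappa_j$ for all $j$. Then for every $s$,*
$$\mathbb E[ZX]=\mathbb E[ZB_1]-\sum_j\mathbb E[ZI_j]\le p\,\mathbb EB_1+\sum_j\kappa_j\mathbb EI_j.$$

*Proof.* Summing $B_j-I_j=X_j+B_{j+1}-s_j$ gives $X-\sum_js_j=B_1-\sum_jI_j$, which yields the equality. The inequality holds because $B_1\ge0$ and each $I_j\ge0$ is $\mathcal F_j$-measurable. ∎

For each nonempty block, let $(\xi_k,\zeta_k)$ be given by Lemma E.1(iii) for $V(Y_k;b_k,\omega)$, using independent coins. For empty blocks set $\xi_k=\zeta_k=0$. The triples $(Y_k,\xi_k,\zeta_k)$ are independent, and $\mathbb P(\xi_k=1)=r_k$. Define
$$\chi_k=\mathbf 1\Big\{\sum_{i>k}\xi_i<m\Big\},\qquad Z=\sum_k\theta_k\chi_k\zeta_k.$$
We check three properties.

First, the $k$-th term is positive only if $\xi_k=\chi_k=1$. This happens for at most $m$ indices, and each term is at most $\theta_k\omega\le p/m$. Hence $Z\le p$.

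Second, $\zeta_k$ has mean zero, and $(\zeta_k,Y_k)$ is independent of $(\chi_k,X-Y_k)$. Hence $\mathbb EZ=0$ and
$$\mathbb E[ZX]=\sum_k\theta_k\,\mathbb E[\chi_k]\,\mathbb E[\zeta_kY_k]=\sum_k\theta_k\pi_kV(Y_k;b_k,\omega).$$

Third, let $j\in\mathcal J_k$. For $i<k$, the variable $\zeta_i$ is independent of $(\chi_i,X_j,\dots,X_N)$, so the $i$-th term has conditional mean zero given $\mathcal F_j$. For $i\ge k$, that term is at least $-\theta_ib_i$. Hence $\mathbb E[Z\mid\mathcal F_j]\ge-\sum_{i\ge k}\theta_ib_i$.

Lemma B.1 finishes the proof. ∎

### B.3 Proof of Theorem 3.4 and Corollary 3.5

By Lemma 3.2, it suffices to prove
$$\mathbb E\sum_kV(Y_k;b_k,p)\le\rho H^*\tag{4}$$
for $\rho=4$ and $\rho=e$ respectively, where the expectation is over the grid. We apply Lemma 3.3 to an optimal $s$, with $\omega=p$ and $\theta_k=1/(\rho\pi_k)$. Let $\Sigma_m$ denote the $m$-th elementary symmetric sum. A union bound gives $1-\pi_k\le\Sigma_m(r_{k+1},r_{k+2},\dots)$.

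*(a)* Take $m=3$. For the sequence $x,x/2,x/4,\dots$, we have $\Sigma_2=\frac43x^2$ and $\Sigma_3=\frac8{21}x^3$. Since $p\ge h_1$, we have $r_2\le3/7$ and $r_i\le2^{2-i}$. Therefore
$$1-\pi_1\le\frac37\cdot\frac13+\frac1{21}=\frac4{21},\qquad 1-\pi_k\le\frac{64}{21}8^{-k}\quad(k\ge2).$$
In both cases $1-\pi_k\le\frac{16}{21}4^{-k}$. Thus $\pi_k\ge\frac{17}{21}$ and $1/\pi_k\le1+4^{-k}$. In particular $\theta_k\le\frac5{16}<\frac13$, as Lemma 3.3 requires. For $j\in\mathcal J_k$,
$$\sum_{i\ge k}\theta_ib_i\le\frac14\sum_{i\ge k}(b_i+h_14^{-i})=h_1(2\cdot2^{-k}-4^{-k})=b_{k+1}<h_j.$$
This proves (4).

*(b)* Take $m=2$. Since $p\ge2h_1$, we have $r_i\le\frac58z_i$, and so
$$1-\pi_k\le\frac{25}{64}\cdot\frac{z_k^2}{(e-1)(e^2-1)}\le\frac{z_k^2}{28}.$$
As $z_k<e$, we get $\pi_k\ge1-e^2/28>0.736>2/e$. Hence $\theta_k\le\frac12$, as required, and $1/\pi_k\le1+\frac e{56}z_k^2\le1+\frac1{20}z_k^2$. It follows that
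$$\theta_kb_k\le\frac1e\Big(b_k+\frac{h_1z_k^2}{20}\Big)\le\frac{h_1}e\Big(\frac54z_k-\frac15z_k^2\Big).$$

Fix $j$, and write $h_j=h_1(5z-z^2)/4$ with $z\in(0,1]$. If $k$ is the random block of $j$, then $i\ge k$ is equivalent to $b_{i+1}<h_j$, and thus to $z_i<ez$. Each $\ln z_i$ is uniform on $[1-i,2-i)$, and these intervals tile $(-\infty,1)$. Therefore
$$\mathbb E\sum_{i\ge k}\theta_ib_i\le\frac{h_1}e\int_0^{ez}\Big(\frac54v-\frac15v^2\Big)\frac{dv}v=h_1\Big(\frac54z-\frac e{10}z^2\Big)\le h_j.$$
The optimal $s$ does not depend on $\tau$, so averaging Lemma 3.3 over $\tau$ proves (4).

For the corollary, note that adding $B_{a'}$ to the demand raises the expected newsvendor loss at a fixed level by at most $p\,\mathbb EB_{a'}$. The cancellation in Section B.1 then shows that the RD policy costs at most its objective value. That value is a minimum over all partitions, so it is at most the left side of (4). ∎

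### B.4 Proof of Theorem 3.6

Since $|g_j^t|\le p$, each position moves by at most $T^{-1/2}$ per round. Thus $|o_j^t-d_t|\le NT^{-1/2}\le d$, and all orders are nonnegative. Non-heads pay no holding or backorder cost, so they have no regret.

For a head $a$, let $\ell_t(y)=h_a(y-U_a^t)^++p(U_a^t-y)^+$. By (2), her cost in round $t$ is $\ell_t(y_a^{t-L_a})$, and $g_a^t$ is a subgradient at that point. For any $y\in[0,LD]$,
$$\sum_t\big[\ell_t(y_a^{t-L_a})-\ell_t(y)\big]\le\sum_tg_a^t(y_a^{t-1}-y)+pL\sqrt T.$$
With step size $\eta=1/(p\sqrt T)$, the standard gradient descent bound [20] shows that the sum on the right is at most $(LD)^2/(2\eta)+\eta p^2T/2$. This proves the regret claim.

Let $a$ be the head of $\mathcal J_k$, let $a'$ be as in Section B.1, and let $\Lambda=\sum_{j\in\mathcal J_k}L_j$. Non-heads have $B_j^t=U_j^t$, so unrolling (2) gives
$$U_a^t=d_{t-\Lambda+1}+\dots+d_t+B_{a'}^{t-\Lambda}+O(T^{-1/2}).$$
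For $t\ge\Lambda$, the sum of demands has the law of $Y_k$. Choosing $y$ to be a minimizer for $V(Y_k;h_a,p)$, we obtain
$$\mathbb E\sum_{t\le T}(h_aI_a^t+pB_a^t)\le T\,V(Y_k;b_k,p)+p\,\mathbb E\sum_{t\le T}B_{a'}^t+O(\sqrt T).$$
Sum over the heads and apply (4). ∎

## C Omitted proofs in Section 3.3

### C.1 Reduction from online bidding

Fix $h_1>\dots>h_N>0$. For $S\subseteq[N]$ containing $1$, and $t\in[N]$, define
$$c(S,t)=\sum_{j\in S,\ j\ge\max(S\cap[t])}h_j.$$
This is the cost of submitting the bids $\{h_j:j\in S\}$ in increasing order until one reaches the threshold $h_t$.

Let $n\to\infty$ through the integers, with $N$ and $h$ fixed. Put $L_0=1$ and, for $t\in[N]$,
$$L_t=n^{2^N-2^{N-t}},\qquad p=L^2,\qquad\lambda_t=\frac1{p\sqrt n\,L_{t-1}}.$$
The $\lambda_t$ are decreasing. Using $L_t/L_{t-1}=n^{2^{N-t}}$ and $L\le2L_N$, we have for $n\ge4$
$$p\lambda_tL_t\ge\sqrt n,\qquad p\lambda_t\sum_{1\le j<t}L_j\le\frac2{\sqrt n},\qquad p(\lambda_tL)^2\le\frac1n,\qquad\lambda_{t+1}L\le\frac{\lambda_tL_t}2,\tag{5}$$
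where the last inequality is for $t<N$. Let $\mathcal D_t$ be Bernoulli demand with mean $\lambda_t$.

**Lemma C.1.** *Under $\mathcal D_t$, we have $H^*\le h_t+o(1)$. For every contract there is a set $S\ni1$ such that, for all $t$, the least equilibrium under $\mathcal D_t$ costs at least $(1-o(1))c(S,t)$. The error terms are uniform over contracts.*

*Proof.* Keep one unit at Agent $t$ and none elsewhere. The holding cost is at most $h_t$, and
$$B_1=\sum_{j<t}X_j+\Big(\sum_{j\ge t}X_j-1\Big)^+.$$
The last term has mean at most $(\lambda_tL)^2$. So $p\,\mathbb EB_1=o(1)$ by (5), which proves the first claim.

Let $\mathcal A_t$ be the set of agents with $s_j\ge1$ in the least equilibrium under $\mathcal D_t$. By (1), $j\in\mathcal A_t$ exactly when $\mathbb P(U_j>0)>q_j$. Define
$$S=\{1\}\cup\bigcup_t(\mathcal A_t\cap[t]).$$

We claim that every $j\in S$ with $j>t$ lies in $\mathcal A_t$. Indeed, $j\in\mathcal A_{t'}$ for some $t'\ge j$. Since $U_j>0$ requires some nonzero demand,
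$$q_j<\lambda_{t'}L\le\lambda_{t+1}L\le\lambda_tL_j/2\le\mathbb P_{\mathcal D_t}(X_j>0).$$
The last step uses that a binomial variable of mean $\mu\le1$ is positive with probability at least $\mu/2$. This proves the claim.

If $\mathcal A_t\cap[t]$ is empty, then $B_1\ge X_t$, and the cost is at least $\sqrt n$. This exceeds $c(S,t)$ for large $n$. Otherwise $\mathcal A_t$ contains an element of $S\cap[t]$, and the claim gives $\sum_{j\in\mathcal A_t}h_j\ge c(S,t)$. With probability at least $1-\lambda_tL$, all demands vanish and $I_j=s_j$ for every $j$. The bound follows. ∎

### C.2 Proof of Theorem 3.7

*(a)* Take $h=(\varphi,1)$. Then $c(\{1\},2)/h_2=\varphi$ and $c(\{1,2\},1)/h_1=\varphi$. Apply Lemma C.1.

*(b), (c)* We use [6, Theorem 4(b)], which in our notation says the following. For each $\rho<4$ there is an $N$ such that, with $h_j=N+1-j$, no set $S$ satisfies $c(S,t)\le\rho h_t$ for all $t$. For each $\rho<e$, the same holds for random sets, with $\mathbb Ec(S,t)$ in place of $c(S,t)$. By Lemma C.1, a $\rho$-efficient contract yields a set with ratio $\rho+o(1)$, and a randomized contract yields a random set. Both claims follow.

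*(d)* Fix $\gamma>1$. Let $h_j=\gamma^{1-j}$, $v_j=1/h_j$ and $v_0=0$, and take $L_t,p,\lambda_t$ from Section C.1. Let the demand equal $v_t$ with probability $\lambda_t$ for each $t\in[N]$, and zero otherwise.

The policy $s_j=v_j-v_{j-1}$ has holding cost at most $1+(N-1)(1-1/\gamma)$. Its backlog is
$$B_1=\max_j(X_1+\dots+X_j-v_j)^+.$$
Let $K$ count the nonzero demands among the $L$ that make up $X$, so that $B_1\le v_NK$. If $K=1$, a demand of size $v_t$ causes backlog only when it belongs to some $X_j$ with $j<t$. Also, $\mathbb E[K\mathbf 1\{K\ge2\}]\le(L\sum_t\lambda_t)^2$. Thus $p\,\mathbb EB_1=o(1)$ by (5).

Now take any interval $\{a,\dots,b\}$ of the RD partition. Its demand is at least $v_b$ with probability at least $\lambda_bL_b/2\ge\sqrt n/(2p)$, which exceeds $h_a/(h_a+p)$ for large $n$. So the RD level of Agent $a$ is at least $v_b$. Her holding cost is then at least $(1-o(1))\gamma^{b-a}$.

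The inequality $e^x\ge ex$ gives $\gamma^{b-a}\ge(b-a+1)\,e\ln\gamma/\gamma$. Summing over the intervals, the ratio is at least
$$(1-o(1))\,\frac{Ne\ln\gamma/\gamma}{1+(N-1)(1-1/\gamma)}.$$
Letting $n\to\infty$, then $N\to\infty$, and then $\gamma\downarrow1$ gives $e$.

*(e)* Let $h_1=1$, $h_2=x=(\sqrt{17}-3)/4$, and $p\to\infty$. Consider Bernoulli demand with mean $1/(2p)$. If the least equilibrium has $s_2=0$, it costs $1-o(1)$, while $H(0,1)\le x+\frac12$.

Otherwise, (1) implies that the least equilibrium also has $s_2=1$ under Bernoulli demand with mean $1/p$. There it costs $1+x-o(1)$, while $H(1,0)=1+o(1)$. Finally, $1/(x+\frac12)=1+x=(1+\sqrt{17})/4$. ∎

## D Omitted proofs in Section 3.4

### D.1 Proof of Theorem 3.8(a)

Let $\omega=p/\sqrt\nu$, and note that $\nu\ge2$. In equilibrium, $s_1$ minimizes $H$ given the other levels. Replacing it by a best response to rate $\omega$ therefore cannot decrease $H$. We bound the cost of this modified profile, to which Lemma 3.2 applies.

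*Holding cost.* We have $r_k\le\min\{1,b_k/\omega\}$, and at most $N$ blocks are nonempty. Hence
$$\sum_kr_k\le\min\{N,(\log_2(h_1/\omega))^++3\}\le\nu+\tfrac12\log_2\nu+3\le3\nu.$$
Take $m=6\nu$, so that $\pi_k\ge\frac12$ by Markov's inequality. Take $\theta_k=p/(m\omega)=1/(6\sqrt\nu)$, so that $\sum_{i\ge k}\theta_ib_i\le b_{k+1}$. Lemmas 3.2 and 3.3 give
$$\sum_jh_j\mathbb EI_j\le\sum_kV(Y_k;b_k,\omega)\le12\sqrt\nu\,H^*.$$

*Backorder cost.* We build a second certificate from the profile itself. Let
$$W=\frac{\mathbf 1\{B_1=0\}}{\mathbb P(B_1=0)},\qquad Z=\frac\omega2(1-W).$$
Then $\mathbb EZ=0$ and $Z\le p$. By the backlog recursion, $\mathbb E[W\mid\mathcal F_j]=\psi_j(B_j)$ for a nonnegative, nonincreasing function $\psi_j$. Since $\mathbb E\psi_j(B_j)=1$, we have $\psi_j(0)\ge1$ and $\psi_j(0)\,\mathbb P(B_j=0)\le1$.

Let $a$ be the head of the block of $j$. By (1), $\psi_a(0)\le1+h_a/\omega\le1+2h_j/\omega$. As $\mathcal F_j\subseteq\mathcal F_a$, it follows that $\mathbb E[Z\mid\mathcal F_j]\ge-h_j$. Lemma B.1, applied to an optimal policy, gives $\mathbb E[ZX]\le H^*$.

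For our own profile, $\mathbb E[ZB_1]=\frac\omega2\mathbb EB_1$. Since $I_j>0$ forces $B_j=0$, we also have $\mathbb E[ZI_j]=\frac\omega2(1-\psi_j(0))\mathbb EI_j\le0$. The equality in Lemma B.1 now gives $\frac\omega2\mathbb EB_1\le\mathbb E[ZX]$. Hence $p\,\mathbb EB_1\le2\sqrt\nu\,H^*$, and the total cost is at most $14\sqrt\nu\,H^*$. ∎

### D.2 Proof of Theorem 3.8(b)

Let the demand be $0$ with probability $\lambda$ and $1$ otherwise. Then $K_j=L_j-X_j$ is binomial with mean $\mu_j=\lambda L_j$. By choosing $\lambda$ and the lead times, we can realize any vector $\mu$ of positive rationals.

Put $c_j=\sum_{i\ge j}(L_i-s_i)$ and $M_j=c_j-B_j$, with $c_{N+1}=M_{N+1}=0$. The recursion becomes
$$M_j=\min\{M_{j+1}+K_j,\,c_j\},\qquad I_j=(M_{j+1}+K_j-c_j)^+.$$
Let $\alpha_j=1-q_j$. In the least equilibrium, downward induction gives $U_j\le L_j+c_{j+1}$ and shows that $c_j$ and $M_j$ are nonnegative integers. By (1),
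$$c_j=0\iff\mathbb P(M_{j+1}+K_j\ge1)<\alpha_j.\tag{6}$$

The policy with all $c_j=0$ has $B_1=0$ and $I_j=K_j$. The policy with all $c_j=1$ has $B_1\le1$ and $\sum_jI_j=(\sum_jK_j-1)^+$. Therefore
$$H^*\le\min\Big\{\sum_jh_j\mu_j,\ 1+\frac{h_1}2\Big(\sum_j\mu_j\Big)^2\Big\}.\tag{7}$$
We may assume that $\rho\ge1$ is rational. Set $w_j=\min\{1,\alpha_jh_j\}$.

*The rates cannot be large.* If $\alpha_j>0$, choose a rational $\mu_j\in[w_j/(2h_j),\,w_j/h_j)$. Otherwise choose $\mu_j=\delta$, for a small rational $\delta>0$. By downward induction, $c_j=0$ whenever $\alpha_j>0$, because the probability in (6) is at most $\mu_j+N\delta<\alpha_j$. The equilibrium thus costs at least $\frac12\sum_jw_j$. Since $\sum_j\mu_j\le2^{1-N}$, inequality (7) gives $H^*\le2$. Hence
$$\sum_jw_j\le4\rho.\tag{8}$$

*The rates cannot be small.* Fix $t\in[N]$ and let $\beta=1/(4\rho)$. Choose $\mu_t=\beta/h_t$ and $\mu_j=\delta$ for $j\ne t$. For small $\delta$, (7) gives $H^*<2\beta$, so the equilibrium costs less than $\frac12$. This forces $c_1=0$, since $B_1=c_1$ when all $K_j$ vanish, an event of probability at least $\frac12$.

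Let $j\le t$ be the largest index with $c_j=0$. Then $K_t\ge1$ implies $I_j=M_{j+1}+K_j\ge1$. Since $\mathbb P(K_t\ge1)\ge\beta/(2h_t)$, condition (6) gives $\alpha_j>\beta/(2h_t)$. Comparing the holding cost of Agent $j$ with the total cost gives $h_j\beta/(2h_t)<1$. Together these show that $2^{j-t}w_j\ge\beta/2$.

Summing over $t$ and using (8),
$$\frac N{8\rho}\le\sum_t\sum_{j\le t}2^{j-t}w_j\le2\sum_jw_j\le8\rho.$$
Thus $\rho\ge\sqrt N/8$. ∎

## E Auxiliary lemma

The following facts about the newsvendor problem are standard.

**Lemma E.1.** *Write $V(Y)=V(Y;b,\omega)$, and let all variables be integrable.*

*(i) $V$ is translation invariant and subadditive in $Y$, and nondecreasing and positively homogeneous in $(b,\omega)$. If $Y'$ is independent of $Y$, then $V(Y+Y')\ge V(Y)$.*

*(ii) If $\Delta\ge0$, then $V(Y+\Delta)\le V(Y)+\omega\,\mathbb E\Delta$ and $V(Y-\Delta)\le V(Y)+b\,\mathbb E\Delta$.*

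*(iii) There is a $\xi\in\{0,1\}$, determined by $Y$ and an independent coin and nondecreasing in $Y$, with $\mathbb P(\xi=1)=b/(b+\omega)$, such that $\zeta=(b+\omega)\xi-b$ satisfies $\mathbb E\zeta=0$ and $\mathbb E[\zeta Y]=V(Y)$. Moreover, $\mathbb E[\zeta Y']\le V(Y')$ for every $Y'$.*

*Proof.* We have $V(Y)=\min_y\mathbb E\,\ell(Y-y)$, where $\ell(x)=\max\{\omega x,-bx\}$. Parts (i) and (ii) follow from the subadditivity and the form of $\ell$, and from conditioning on $Y'$.

For (iii), a minimizer $y$ satisfies $\mathbb P(Y>y)\le b/(b+\omega)\le\mathbb P(Y\ge y)$. Set $\xi=1$ when $Y>y$ and $\xi=0$ when $Y<y$. On a tie, use a coin whose bias gives the stated probability. Then $\mathbb E\zeta=0$ and $\zeta\,(Y-y)=\ell(Y-y)$. Since $\zeta\in[-b,\omega]$, we also have $\zeta\,(Y'-y')\le\ell(Y'-y')$ for every $y'$. Taking expectations finishes the proof. ∎
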